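# Data Reuse in the Online Debiased Lasso: Lag the Tuning, Not the Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online debiased lasso (ODL) of Han, Luo, Lin and Huang uses each incoming batch three times: to select a penalty, to fit a projection, and to evaluate a score. We determine which of these steps can share data. Selecting the penalty on the current batch, as ODL prescribes, shifts the normal limit by an explicit amount, even when every candidate penalty is valid on its own. For batches of size $m$ and a precision matrix row with $s_r$ nonzero off-diagonal entries, the worst-case shift has exact order $\sqrt{s_r\log p/m}$, however long the stream. Fitting the projection on the current batch has the opposite effect. A backward martingale shows that the stored residuals satisfy the offline Karush–Kuhn–Tucker bound up to a constant. With a fixed projection penalty, ODL is therefore valid for $N$ observations and $s_0$ nonzero coefficients when $s_0\log p=o(\sqrt N)$, even for batches of size one and a dense precision matrix. This conclusion fails if the projection is fitted on past batches only.

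## 1 Introduction

When observations arrive as a stream, the analyst must report confidence intervals after most of the raw data have been discarded. For high-dimensional linear regression, Han et al. (2021) proposed the online debiased lasso (ODL) for this purpose. As a batch arrives, ODL picks the penalty whose previous lasso fit best predicts that batch. It refits a nodewise lasso with this penalty on all data seen so far. The nodewise residuals of the new batch then become its weights in a running score, and they are never revised.

In this paper we ask what it costs to tune, fit and score on the same batch. One might expect that fitting a $p$-dimensional vector in sample is the risky step, and that choosing among a few penalties is harmless. The reverse is true.

### 1.1 Related work

The offline debiased lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Its remainder is controlled by the Karush–Kuhn–Tucker (KKT) condition of the projection, and is negligible when $s_0\log p=o(\sqrt N)$. Cai and Guo (2017) showed that, with unknown design covariance and $s_0\le p^{1/2-\delta}$, intervals of length $O(N^{-1/2})$ require $s_0\log p=O(\sqrt N)$.

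Han et al. (2021, Remark 2) point out that the ODL weights do not satisfy a KKT condition. They prove normality when $s_0s_r\log p=o(\sqrt N)$ and batches have size at least of order $\log p$. Smaller sub-Gaussian batches cost a further factor $\sqrt{\log p}$. Conditions involving a product of sparsity levels persist in recent extensions such as Rao et al. (2026).

Other constructions are available. Deshpande et al. (2019) reach $s_0\log p=o(\sqrt N)$ using predictable weights with an $\ell_1$ constraint on the decorrelating vector. Han et al. (2024, 2026) reduce memory through stochastic optimization. Gao et al. (2026) and Weng et al. (2026) relax restrictions on the number of batches, with inference in the latter relying on an approximately sparse inverse Hessian. Ham et al. (2026) replace debiasing by support recovery under a minimum signal condition.

The theorems of Han et al. (2021) assume deterministic penalties, whereas their algorithm uses the rolling rule described above. The rule is also used by Luo et al. (2023) and Xie et al. (2025), and Weng et al. (2026) drop it to save computation. We know of no analysis of its effect on coverage. For offline estimators of other kinds, Tibshirani and Rosset (2019) study the optimism caused by tuning, and McGrath and Mukherjee (2022) study the interplay of tuning and sample splitting.

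### 1.2 Our contributions

- We derive the limit law of ODL under the rolling rule (Theorem 4). Coverage can tend to zero for a Gaussian AR(1) design with a single nonzero coefficient.
- We identify the sharp condition on the batch sizes (Theorem 3 and Corollary 1). For equal batches it is $m\gg s_r\log p$. Under this condition every selection rule on a finite grid is valid. Without it the rolling rule can fail.
- We recover the KKT bound for the stored weights (Theorem 1). For a fixed projection penalty, this removes $s_r$ from all conditions for normality and leaves batch sizes after the first unrestricted.
- We show that Theorem 1 is false for the predictable version of the weights (Theorem 2).

Section 2 defines the estimator and Section 3 states the results. Two examples are worked out in Section 4, and Section 5 draws practical conclusions. All proofs are in the Appendix.

## 2 Online debiased lasso

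We observe $y_i=x_i^\top\beta+\epsilon_i$ for $i=1,\dots,N$, where $\beta\in\mathbb R^p$. The target is the coordinate $\beta_r$. The data arrive in $b$ batches of nonrandom sizes $n_1,\dots,n_b$. Put $N_j=n_1+\dots+n_j$, so that $N=N_b$, and let $I_j=\{N_{j-1}+1,\dots,N_j\}$.

Batch $j$ has design $X^{(j)}$, response $y^{(j)}$ and error $\epsilon^{(j)}$. The stacked versions are $X$, $y$ and $\epsilon$, and $X_k$ is the $k$-th column of $X$. We write $L=\log p$, and $\mathbb P_j$ for the average over the first $N_j$ observations. Inside $\mathbb P_j$, the symbol $x_k$ denotes the $k$-th coordinate of a generic row $x$.

### 2.1 Online lasso and projection

Let $\mathcal C$ be a fixed finite grid with minimum $c_-$ and maximum $c_+$. The candidate penalties at step $j$ are $c\ell_j$, $c\in\mathcal C$, where $\ell_j$ is nonrandom and
$$\sqrt{L/N_j}\le \ell_j\le 2\sqrt{L/N_j}.$$
This includes the scaling in the theory of Han et al. (2021). When $n_1\ge N/4$, it also includes a grid that stays constant over time, as in their experiments. Define
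$$\hat\beta_j(c)=\arg\min_{t}\Big\{\tfrac12\mathbb P_j(y-x^\top t)^2+c\ell_j\|t\|_1\Big\},$$
$$\hat\gamma_j(c)=\arg\min_{t:\,t_r=0}\Big\{\tfrac12\mathbb P_j(x_r-x^\top t)^2+c\ell_j\|t\|_1\Big\}.$$
Ties are broken by least Euclidean norm, so both fits are symmetric functions of the first $N_j$ observations.

### 2.2 The estimator

Let $\hat c_j\in\mathcal C$ be the multiplier used for the projection at step $j$. Let $\hat c\in\mathcal C$ be the one used for the final lasso $\hat\beta=\hat\beta_b(\hat c)$. The weights and the estimator are
$$\hat z_i=x_{ir}-x_i^\top\hat\gamma_j(\hat c_j)\quad(i\in I_j),\qquad \hat\beta_{\rm on}=\hat\beta_r+\frac{\hat z^\top(y-X\hat\beta)}{\hat z^\top X_r},\qquad \hat\tau=\frac{\|\hat z\|_2}{\hat z^\top X_r}.$$
We write $\hat z(c)$ for the weights when every $\hat c_j$ equals $c$.

Let $h$ be $\hat\beta-\beta$ with its $r$-th coordinate set to zero. Then
$$T:=\frac{\hat\beta_{\rm on}-\beta_r}{\sigma\hat\tau}=\frac{\hat z^\top\epsilon-\hat z^\top Xh}{\sigma\|\hat z\|_2},\tag{1}$$
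where $\sigma^2$ is the error variance. The confidence interval is $\hat\beta_{\rm on}\pm q_\alpha\hat\sigma\hat\tau$, with $q_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\hat\sigma^2=\|y-X\hat\beta\|_2^2/N$. This variance estimate can be computed from running sums. By Lemma 1(b) it is consistent in every setting below, so it suffices to study $T$.

### 2.3 Tuning parameter selection

The *rolling rule* of Han et al. (2021, Sections 2.4 and 2.5) is
$$\hat c_j\in\arg\min_{c\in\mathcal C}\big\|y^{(j)}-X^{(j)}\hat\beta_{j-1}(c)\big\|_2^2\quad(j\ge2),\qquad \hat c=\hat c_b.\tag{2}$$
We allow $\hat c_1\in\mathcal C$ to be chosen in any way, for instance by cross-validation.

## 3 Theoretical properties

Let $\Sigma=\mathbb E xx^\top$, and let $\gamma$ minimize $\mathbb E(x_r-x^\top t)^2$ subject to $t_r=0$. Put $z_i=x_{ir}-x_i^\top\gamma$ and $\zeta=\mathbb Ez_i^2=1/(\Sigma^{-1})_{rr}$. The supports of $\beta$ and $\gamma$ are $S_0$ and $S_r$, with sizes $s_0$ and $s_r$. Limits are taken as $N\to\infty$. The grid and the positive constants $K,\kappa,\nu,\sigma,\eta$ are fixed, and everything else may vary with $N$.

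**Assumption 1.**

(A1) The $x_i$ are i.i.d. and centered, $\|t^\top x_i\|_{\psi_2}\le K\|t\|_2$ for all $t$, and $\lambda_{\min}(\Sigma)\ge\kappa$.

(A2) The $\epsilon_i$ are i.i.d., centered and independent of the design, with variance $\sigma^2$ and $\|\epsilon_i\|_{\psi_2}\le K$.

(A3) $L^3\le N\le p^\nu$, $n_1\ge c_*L$ and $c_-\ge c_*$, for a sufficiently large constant $c_*=c_*(K,\kappa,\nu)$.

We begin with a fixed projection penalty.

**Theorem 1.** *Let Assumption 1 hold, and let $\hat z=\hat z(c)$ for a nonrandom $c\in\mathcal C$. Then*
$$\max_{k\ne r}|\hat z^\top X_k|=O_P(\sqrt{NL}),\tag{3}$$
*and with probability tending to one both $\|\hat z\|_2^2$ and $\hat z^\top X_r$ lie in $[N/C,CN]$ for a constant $C$.*

*If $s_0L=o(\sqrt N)$, then $T\Rightarrow\mathcal N(0,1)$ for every data-dependent choice of $\hat c$. If also $s_rL^2=o(N)$, then $N\zeta\hat\tau^2\to1$ in probability.*

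**Remark 1.** The bound (3) has the order of the offline KKT bound, and holds even if $\hat\gamma_j(c)$ is inconsistent. The reason is that, given the unordered first $N_j$ observations, batch $j$ is a uniformly random subset of them. Its conditional mean contribution to $\hat z^\top X_k$ is therefore $n_j$ times the average that the KKT condition controls. The deviations from these means form a martingale in reversed time.

**Remark 2.** Compared with Han et al. (2021), we assume sub-Gaussian errors and $L^3\le N\le p^\nu$. In return, $s_r$ disappears from the conditions on both $N$ and $n_1$. The offline estimator can also be recomputed from a stored Gram matrix. The content of Theorem 1 is that weights which are never revised tolerate the same sparsity.

A martingale argument in forward time would suggest the predictable weights
$$\check z_i=0\quad(i\in I_1),\qquad \check z_i=x_{ir}-x_i^\top\hat\gamma_{j-1}(c)\quad(i\in I_j,\ j\ge2).$$
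Let $\check T$ be the right side of (1), computed with these weights and $\hat c=c$.

**Theorem 2.** *There are models satisfying Assumption 1, with $s_0=\lfloor N^{0.4}\rfloor$, $s_r=p-1=\lfloor N^{0.9}\rfloor$ and $n_1=\lceil N/2\rceil$, in which $\check T\to+\infty$ in probability for every $c\in\mathcal C$ and every choice of the later batch sizes.*

Theorem 1 applies to these models in full, including its variance statement. So when the later batches have size one, leaving a single observation out of each fit turns a valid interval into one whose coverage tends to zero.

We now let the data choose the projection penalty. The relevant feature of the batch schedule is
$$B_N=\sqrt{\frac{s_rL}{N}}\sum_{j=1}^b\sqrt{\frac{n_j}{N_j}}.$$
We always have $B_N\le2\sqrt{s_rL}$. If $n_1\le N/2$ and $n_2=\dots=n_b=m$, then $B_N\asymp\sqrt{s_rL/m}$.

**Theorem 3.** *Let Assumption 1 hold and $s_0L=o(\sqrt N)$. Then $T\Rightarrow\mathcal N(0,1)$, for any data-dependent $\hat c$, in each of the following cases.*

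*(a) The $\hat c_j$ are arbitrary functions of the data, and $B_N\to0$.*

*(b) Each $\hat c_j$ depends only on batches $1,\dots,j-1$, and $s_0LB_N=o(\sqrt N)$ and $s_rL^2=o(N)$.*

The conditions on $s_0,s_r\ge1$ in (b) hold for every schedule when $s_0\sqrt{s_r}L^{3/2}=o(\sqrt N)$.

To show that (a) is sharp, we compute the limit under the rolling rule. Define $u,v\in\mathbb R^p$, supported on $S_0$ and $S_r$ respectively, by
$$u_{S_0}=\Sigma_{S_0S_0}^{-1}\operatorname{sgn}(\beta_{S_0}),\qquad v_{S_r}=\Sigma_{S_rS_r}^{-1}\operatorname{sgn}(\gamma_{S_r}).$$
These are the directions along which the penalty shrinks the two fits.

**Assumption 2.**

(B1) The $x_i$ and $\epsilon_i$ are Gaussian, and $s_0,s_r\ge1$.

(B2) $\max_{k\notin S_0}|(\Sigma u)_k|\le1-\eta$, $\ \max_{k\notin S_r\cup\{r\}}|(\Sigma v)_k|\le1-\eta$, and $c_-\ge c_*/\eta$.

(B3) For a sufficiently large $C_*=C_*(K,\kappa,\nu,c_+)$, we have $n_1\ge C_*(s_0+s_r)L$ and
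$$\min_{k\in S_0}|\beta_k|\ge C_*(1+\|u\|_\infty)\sqrt{L/n_1},\qquad \min_{k\in S_r}|\gamma_k|\ge C_*(1+\|v\|_\infty)\sqrt{L/n_1}.$$

These are irrepresentability and signal strength conditions of the usual kind (Zhao and Yu, 2006; Wainwright, 2009). They describe a favorable case, in which every candidate lasso selects the true model at every step.

**Theorem 4.** *Let Assumptions 1 and 2 hold and $s_0s_rL^4=o(\sqrt N)$. Under the rolling rule (2),*
$$T-\mu_N\Rightarrow\mathcal N(0,1),\qquad \mu_N=-\frac{(c_+-c_-)\,\rho}{\sqrt{2\pi N}}\sum_{j=1}^b\ell_j\,\chi(n_j),\qquad \rho=\frac{u^\top\Sigma v}{\sqrt{\zeta\,u^\top\Sigma u}}.$$
*Here $\chi(n)=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\asymp\sqrt n$ is the mean length of a standard normal vector in $\mathbb R^n$. The coverage probability is $\Phi(q_\alpha-\mu_N)-\Phi(-q_\alpha-\mu_N)+o(1)$.*

**Corollary 1.** *Let (A3) hold, with $c_+>c_-$ and $c_-$ sufficiently large. Let $s_r\ge1$ satisfy $s_rL^4=o(\sqrt N)$, and take any schedule with $n_1\ge Cs_rL$ for a sufficiently large $C$. There is a Gaussian model with this $s_r$, with $s_0=1$, and with the eigenvalues of $\Sigma$ in $[1/3,3]$, for which $\mu_N\asymp-B_N$. In this model, coverage under the rolling rule tends to $1-\alpha$ if and only if $B_N\to0$. It tends to zero if and only if $B_N\to\infty$.*

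**Remark 3.** A small batch cannot distinguish the risks of the candidates. The rule (2) then chooses $c_+$ or $c_-$ according to the sign of $\epsilon^{(j)\top}X^{(j)}u$. This choice changes the score by a multiple of $\epsilon^{(j)\top}X^{(j)}v$. The two quantities are correlated, so each batch adds a small bias of the same sign. There is no conflict with the theorems of Han et al. (2021), which concern deterministic penalties. Theorem 4 shows that the normal limit does not carry over to their tuned algorithm.

## 4 Examples

Let $e_k$ denote the $k$-th standard basis vector. The errors are Gaussian in both examples.

### 4.1 A model attaining the worst case

Let the coordinates $x_k$, $k\ne r$, and $z$ be independent standard normal variables. Set $x_r=x^\top\gamma+z$, where $\gamma$ equals $s_r^{-1/2}$ on $S_r$, and take $\beta=e_r$. The eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$.

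Here $u=e_r/2$, $v$ is the indicator vector of $S_r$, and $\zeta=1$. Condition (B2) holds with $\eta=1/2$, and (B3) holds when $n_1\ge Cs_rL$. Since $u^\top\Sigma v=\sqrt{s_r}/2$ and $u^\top\Sigma u=1/2$, we get $\rho=\sqrt{s_r/2}$. Hence $\mu_N\asymp-B_N$, and Theorem 4 gives Corollary 1.

### 4.2 False discoveries in an autoregressive design

Take $\Sigma_{kl}=0.5^{|k-l|}$, one of the covariance matrices simulated by Han et al. (2021). Let $1<r<p$ and $\beta=e_{r+1}$, so the target is a null coefficient adjacent to the only signal. Then
$$\gamma=0.4(e_{r-1}+e_{r+1}),\qquad \zeta=0.6,\qquad u=e_{r+1},\qquad v=0.8(e_{r-1}+e_{r+1}).$$
Condition (B2) holds with $\eta=1/2$, and $\rho=\sqrt{5/3}$.

Suppose that $L^8=o(N)$, $\ell_j=\sqrt{L/N_j}$, $CL\le n_1=o(N)$, and the later batches have size $m=o(N)$. Then
$$\mu_N\sim-(c_+-c_-)\sqrt{\frac{10}{3\pi}}\ \frac{\chi(m)}{m}\sqrt{\log p}.$$
If $m\sim a\log p$, then $T\Rightarrow\mathcal N\big(-(c_+-c_-)\sqrt{10/(3\pi a)},\,1\big)$. If $m=o(\log p)$, the true hypothesis $\beta_r=0$ is rejected with probability tending to one. Any single multiplier from the same grid gives a test of asymptotically correct size.

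## 5 Discussion

The current batch should be included in the projection fit. Unless batches are large, its responses should be kept out of the choice of the projection penalty. Two repairs are available, and neither adds to the cost of ODL. One may fix the projection multiplier and apply the rolling rule to the outcome lasso only (Theorem 1). One may also pass the selected multiplier to the projection one batch late (Theorem 3(b)).

Our results are asymptotic and concern finite grids. The backward martingale needs exchangeable observations, so Theorem 2 is not an argument against predictable weights for adaptively collected data. It also needs fits that are symmetric in the data. Renewable estimators for generalized linear models depend on the arrival order, and we do not know whether (3) extends to them.

## Appendix

The letter $C$ denotes constants that do not depend on $N$. "With high probability" (w.h.p.) means with probability tending to one, simultaneously over all steps, multipliers, observations and coordinates involved. Because $\log N\le\nu L$, these union bounds affect only constants.

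We write $\|t\|_{(j)}^2=\mathbb P_j(x^\top t)^2$, $\|t\|_\Sigma^2=t^\top\Sigma t$ and $R_{j,c}(x)=x_r-x^\top\hat\gamma_j(c)$. The KKT conditions give
$$\max_{k\ne r}|\mathbb P_j\,x_kR_{j,c}|\le c\ell_j,\qquad \mathbb P_j\,x_rR_{j,c}=\mathbb P_jR_{j,c}^2+c\ell_j\|\hat\gamma_j(c)\|_1.\tag{4}$$
We repeatedly use Lemma 3 of Han et al. (2021), in the form
$$\sum_j n_j/N_j\le1+\log N\le CL,\qquad \sum_j n_j/\sqrt{N_j}\le2\sqrt N.\tag{5}$$

The first lemma collects bounds on the individual fits. Parts (a) and (c) use no sparsity.

**Lemma 1.** *Under Assumption 1 the following hold w.h.p.*

*(a) $\kappa/4\le\mathbb P_jR_{j,c}^2\le\mathbb P_j\,x_rR_{j,c}\le C$.*

*(b) $\|\hat\gamma_j(c)-\gamma\|_{(j)}^2\le Cs_rL/N_j$. If $s_0L=o(N)$, then also $\|\hat\beta_b(c)-\beta\|_1\le Cs_0\sqrt{L/N}$ and $\|\hat\beta_b(c)-\beta\|_{(b)}^2\le Cs_0L/N$.*

*(c) $|x_{ik}|\le C\sqrt L$, $\ \mathbb P_jx_k^4\le C(1+L^2/N_j)$, and $\max_{i\le N_j}|R_{j,c}(x_i)|\le C\sqrt L$.*

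*In addition, $\sum_jn_j\mathbb P_jR_{j,c}^4=O_P(N)$.*

*Proof.* We use the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Section 9.1). If $A$ has $n$ independent isotropic sub-Gaussian rows and $\mathcal T$ is a symmetric set, then with probability at least $1-2e^{-a^2}$,
$$\sup_{t\in\mathcal T}\big|\|At\|_2-\sqrt n\|t\|_2\big|\le C\{w(\mathcal T)+a\operatorname{rad}(\mathcal T)\},$$
where $w$ is the Gaussian width. Take $\mathcal T$ to be the image of the $\ell_1$ unit ball under $\Sigma^{1/2}$. For any fixed set of $n$ rows, forming a matrix $\tilde X$, we obtain with probability at least $1-2N^{-3}$
$$\big|\,\|\tilde Xt\|_2/\sqrt n-\|t\|_\Sigma\big|\le C_0\sqrt{L/n}\,\|t\|_1\quad\text{for all }t.\tag{6}$$
So w.h.p. (6) holds for every set $\{1,\dots,N_j\}$, and for every such set with one row removed.

(a) Consider one of these samples, of size $n\ge c_*L/2$, and a nodewise lasso $\tilde\gamma$ on it with penalty $\lambda\ge c_*\sqrt{L/n}$. Put $t=e_r-\tilde\gamma$. Comparing the criterion with its value at zero, and applying (6) to $e_r$, gives
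$$\|\tilde Xt\|_2^2/n+2\lambda\|\tilde\gamma\|_1\le\|\tilde Xe_r\|_2^2/n\le C_1.$$
The constants $C_0$ and $C_1$ depend only on $K,\kappa,\nu$. The right side of (6) at $t$ is thus at most $C_0\{\sqrt{2/c_*}+C_1/(2c_*)\}$, which is at most $\sqrt\kappa/2$ for large $c_*$. Since $\|t\|_\Sigma\ge\sqrt\kappa\|t\|_2\ge\sqrt\kappa$, we conclude that
$$\|\tilde Xt\|_2^2/n\ge\kappa/4,\qquad\|\tilde\gamma\|_2\le C.\tag{7}$$
Together with (4), the last two displays prove (a).

(b) This is the standard lasso argument. The variable $z$ is sub-Gaussian because $\kappa\|e_r-\gamma\|_2^2\le\zeta\le\Sigma_{rr}$. By Bernstein's inequality, w.h.p.
$$\max_{k\ne r}|\mathbb P_jx_kz|\le c_-\ell_j/2,\qquad\max_k|\mathbb P_jx_k\epsilon|\le c_-\ell_j/2,\qquad\mathbb P_jz^2\le C.$$
For $\delta=\hat\gamma_j(c)-\gamma$, comparison with $\gamma$ yields
$$\|\delta\|_{(j)}^2+c\ell_j\|\delta_{S_r^c}\|_1\le3c\ell_j\|\delta_{S_r}\|_1.$$
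In particular $\|\delta\|_1\le4\sqrt{s_r}\|\delta\|_2$. If $N_j\ge C_2s_rL$ with $C_2$ large, (6) gives $\|\delta\|_{(j)}\ge\sqrt\kappa\|\delta\|_2/2$. It follows that $\|\delta\|_{(j)}^2\le Cs_r\ell_j^2$ and $\|\delta\|_1\le Cs_r\ell_j$. If $N_j<C_2s_rL$, the bound $\|\delta\|_{(j)}^2\le2\mathbb P_jR_{j,c}^2+2\mathbb P_jz^2\le C$ suffices. The proof for $\hat\beta_b(c)$ is the same as the first case.

(c) The first bound is a sub-Gaussian tail bound. For the second, apply Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) to the unit ball of $\ell_{4/3}$. It shows that a vector of $n$ independent centered sub-Gaussian entries has $\ell_4$ norm at most $C(n^{1/4}+a)$ with probability at least $1-2e^{-a^2}$. Take $a=C\sqrt L$.

For the residuals, fix $j$, $c$ and $i\le N_j$. Let $F$ be the criterion defining $\hat\gamma_j(c)$ with the $i$-th summand deleted. Let $\tilde\gamma$ be its least-norm minimizer, and put $\tilde R=x_{ir}-x_i^\top\tilde\gamma$. Then
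$$F(\hat\gamma_j(c))+\frac{R_{j,c}(x_i)^2}{2N_j}\le F(\tilde\gamma)+\frac{\tilde R^2}{2N_j}\le F(\hat\gamma_j(c))+\frac{\tilde R^2}{2N_j},$$
so $|R_{j,c}(x_i)|\le|\tilde R|$. By (7), w.h.p. every such $\tilde\gamma$ has norm at most $C$. Since $\tilde\gamma$ is independent of $x_i$, the variable $\tilde R\,1\{\|\tilde\gamma\|_2\le C\}$ has bounded $\psi_2$ norm. A union bound completes (c). Markov's inequality, applied to the fourth powers of these truncated variables, gives the last claim. ∎

The next lemma is the main tool. It combines the backwards analysis of randomized algorithms (Seidel, 1993) with classical ideas on sampling without replacement (Hoeffding, 1963; Serfling, 1974). Let $\mathcal G_j$ be the $\sigma$-field of events that are invariant under permutations of the first $N_j$ observations. Then $\mathcal G_b\subset\dots\subset\mathcal G_1\subset\mathcal G_0$. The fit $\hat\gamma_j(c)$ is $\mathcal G_j$-measurable, and so is the *final* lasso $\hat\beta_b(c)$.

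**Lemma 2.** *Let $f_j$ be a $\mathcal G_j$-measurable random function on $\mathbb R^p$, and put $D_j=\sum_{i\in I_j}f_j(x_i)-n_j\mathbb P_jf_j$. Then*
$$\mathbb E(D_j\mid\mathcal G_j)=0,\qquad \mathbb E(D_j^2\mid\mathcal G_j)\le n_j\mathbb P_jf_j^2.$$
*Moreover, for all $M,V,t>0$,*
$$\Pr\Big(\Big|\sum_jD_j\Big|>2\sqrt{Vt}+2Mt,\ \ \sum_jn_j\mathbb P_jf_j^2\le V,\ \ \max_j\max_{i\le N_j}|f_j(x_i)|\le M\Big)\le2e^{-t}.$$

*Proof.* Given $\mathcal G_j$, the values $f_j(x_i)$, $i\in I_j$, are a sample without replacement from $\{f_j(x_i):i\le N_j\}$. This gives the two moment statements.

For the tail bound, replace $f_j$ by zero on the $\mathcal G_j$-event $\{\max_{i\le N_j}|f_j(x_i)|>M\}$. By Theorem 4 of Hoeffding (1963), the expectation of a convex function of the sample sum is at most its value under sampling with replacement. Since $e^a\le1+a+a^2$ for $|a|\le1$, we have for $|\theta|\le1/(2M)$
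$$\mathbb E(e^{\theta D_j}\mid\mathcal G_j)\le\big(\mathbb P_je^{\theta(f_j-\mathbb P_jf_j)}\big)^{n_j}\le\exp(\theta^2n_j\mathbb P_jf_j^2).$$
Now $D_j$ is $\mathcal G_{j-1}$-measurable and $\mathbb P_jf_j^2$ is $\mathcal G_j$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_b$ therefore gives
$$\mathbb E\exp\Big(\theta\sum_jD_j-\theta^2\sum_jn_j\mathbb P_jf_j^2\Big)\le1.$$
Apply Markov's inequality with $\theta=\pm\min\{\sqrt{t/V},1/(2M)\}$. ∎

**Lemma 3.** *Under Assumption 1, $\hat z(c)$ satisfies (3), and w.h.p. $\|\hat z(c)\|_2^2$ and $\hat z(c)^\top X_r$ lie in $[\kappa N/5,CN]$.*

*Proof.* Apply Lemma 2 to the $p+1$ sequences $f_j=x_kR_{j,c}$, $k\le p$, and $f_j=R_{j,c}^2$. By Lemma 1(c) we may take $M=CL$. For all these sequences simultaneously, Lemma 1 and (5) give
$$\sum_jn_j\mathbb P_jf_j^2\le\sum_jn_j\Big(\max_k\mathbb P_jx_k^4+\mathbb P_jR_{j,c}^4\Big)=O_P(N+L^3)=O_P(N).$$
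Take $t=2L$, and let $V$ be a large multiple of $N$. By a union bound, the largest of the $p+1$ sums $|\sum_jD_j|$ is $O_P(\sqrt{NL}+L^2)=O_P(\sqrt{NL})$.

It remains to bound the centering term $\sum_jn_j\mathbb P_jf_j$. For $k\ne r$, its absolute value is at most $\sum_jn_jc\ell_j\le4c\sqrt{NL}$, by (4) and (5). For the other two sequences it lies in $[\kappa N/4,CN]$, by Lemma 1(a). ∎

The following lemma controls the effect of selecting the multipliers.

**Lemma 4.** *Let Assumption 1 hold and $s_0L=o(N)$. For arbitrary data-dependent $\hat c_1,\dots,\hat c_b,\hat c$:*

*(i) $\|\hat z-z\|_2^2=O_P(\min\{s_rL^2,NB_N^2\})$.*

*(ii) $\{\hat z-\hat z(c_-)\}^\top\epsilon=O_P(\sqrt NB_N)$. If each $\hat c_j$ depends only on earlier batches, this quantity is $O_P(\sqrt{s_r}L)$.*

*(iii) $\hat z^\top Xh=O_P\{s_0L(1+B_N)\}$.*

*Proof.* Let $\mathcal E_j$ be the event that the first bound of Lemma 1(b) holds at step $j$ for all $c$. It belongs to $\mathcal G_j$ and depends only on the design. Put $g_{j,c}(x)=x^\top\{\gamma-\hat\gamma_j(c)\}1_{\mathcal E_j}$. Then w.h.p. $\hat z_i=z_i+g_{j,\hat c_j}(x_i)$ for $i\in I_j$. By Lemma 2,
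$$\mathbb E\sum_{i\in I_j}g_{j,c}(x_i)^2=n_j\,\mathbb E\,\mathbb P_jg_{j,c}^2\le Cs_rL\,n_j/N_j.\tag{8}$$
Throughout, we bound a term at a selected multiplier by the sum of its absolute values over the finite grid.

(i) Sum (8) over $j$ and $c$. Then use either (5) or $\sum_jn_j/N_j\le(\sum_j\sqrt{n_j/N_j})^2$.

(ii) The errors are independent of the design, so (8) gives
$$\mathbb E\Big|\sum_{i\in I_j}g_{j,c}(x_i)\epsilon_i\Big|\le C\sqrt{s_rLn_j/N_j}.$$
Summing over $j$ and $c$ proves the first claim. In the second case, the sums $\sum_{i\in I_j}(g_{j,\hat c_j}-g_{j,c_-})(x_i)\epsilon_i$ are martingale differences given $X$. Their total second moment is at most $Cs_rL^2$, by (8) and (5).

(iii) It suffices to treat each fixed value of $\hat c$, for which $h$ is $\mathcal G_b$-measurable. Lemmas 1(b) and 3 give $\hat z(c_-)^\top Xh=O_P(s_0L)$.

Let $\mathcal E\in\mathcal G_b$ be the event that $\|h\|_1\le H:=Cs_0\sqrt{L/N}$ and $\max_{i,k}|x_{ik}|\le C\sqrt L$. It holds w.h.p. For $c\in\mathcal C$, the function
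$$f_j(x)=(g_{j,c}-g_{j,c_-})(x)\,(x^\top h)\,1_{\mathcal E}$$
is $\mathcal G_j$-measurable. On $\mathcal E_j$ we have $g_{j,c}-g_{j,c_-}=R_{j,c}-R_{j,c_-}$. Since $h_r=0$, (4) gives $|\mathbb P_jf_j|\le2c_+\ell_jH$. Also $\mathbb P_jf_j^2\le CLH^2\,s_rL/N_j$. Lemma 2 and (5) now yield
$$\sum_j\mathbb E\Big|\sum_{i\in I_j}f_j(x_i)\Big|\le CH\sum_j\Big(n_j\ell_j+\sqrt L\sqrt{s_rLn_j/N_j}\Big)\le Cs_0L(1+B_N).$$
Summing over $c$ completes the proof. ∎

The last lemma describes the lasso paths under Assumption 2. Let $\beta_j^\circ$ and $\gamma_j^\circ$ be the least squares fits on $S_0$ and $S_r$, based on the first $N_j$ observations. Let $\hat u_j$ and $\hat v_j$ be defined like $u$ and $v$, with $\mathbb P_jxx^\top$ in place of $\Sigma$. Note that $\|u\|_2\asymp\sqrt{s_0}$ and $\|v\|_2\asymp\sqrt{s_r}$.

**Lemma 5.** *Under Assumptions 1 and 2, w.h.p.*
$$\hat\beta_j(c)=\beta_j^\circ-c\ell_j\hat u_j,\qquad\hat\gamma_j(c)=\gamma_j^\circ-c\ell_j\hat v_j,\qquad\|\hat\beta_j(c)-\beta\|_2\le C\sqrt{s_0L/N_j},$$
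$$\|\hat u_j-u\|_2\le C\|u\|_2\sqrt{s_0L/N_j},\qquad\|\hat v_j-v\|_{(j)}\le Cs_r\sqrt{L/N_j}.$$

*Proof.* We use the primal–dual witness method of Wainwright (2009). We treat $\beta$. The argument for $\gamma$ is identical, because $z$ is Gaussian and independent of $(x_k)_{k\ne r}$.

Write $S=S_0$ and $\hat\Sigma=\mathbb P_jx_Sx_S^\top$. W.h.p. $\|\hat\Sigma-\Sigma_{SS}\|_{\rm op}\le C\sqrt{(s_0+L)/N_j}\le\kappa/2$. This gives the bound on $\hat u_j-u$, and shows that $\|\cdot\|_{(j)}$ and $\|\cdot\|_2$ are equivalent on vectors supported in $S$.

Given the design, $(\beta_j^\circ-\beta)_S\sim\mathcal N(0,\sigma^2\hat\Sigma^{-1}/N_j)$, so w.h.p. $\|\beta_j^\circ-\beta\|_\infty\le C\sqrt{L/N_j}$. The candidate $\tilde\beta=\beta_j^\circ-c\ell_j\hat u_j$ therefore satisfies the stated $\ell_2$ bound.

For fixed $t\ne0$, the ratio $N_j\,t^\top\Sigma_{SS}^{-1}t/t^\top\hat\Sigma^{-1}t$ has the $\chi^2_{N_j-s_0+1}$ distribution (Muirhead, 1982, Theorem 3.2.12). Apply this to $t=e_k\pm\operatorname{sgn}(\beta_S)/\sqrt{s_0}$ for $k\in S$, and subtract the two quadratic forms. W.h.p.
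$$\Big\|\hat u_j-\frac{N_j}{N_j-s_0+1}\,u\Big\|_\infty\le C\sqrt{s_0L/N_j}.$$
Hence $\|\tilde\beta-\beta\|_\infty\le C(1+\|u\|_\infty)\sqrt{L/n_1}$, and by (B3) $\tilde\beta$ has the signs of $\beta$. Its residual $\tilde\epsilon=y-x^\top\tilde\beta$ satisfies $\mathbb P_jx_S\tilde\epsilon=c\ell_j\operatorname{sgn}(\beta_S)$. For large $C_*$, it also satisfies
$$\mathbb P_j\tilde\epsilon^2\le\mathbb P_j\epsilon^2+c^2\ell_j^2\operatorname{sgn}(\beta_S)^\top\hat\Sigma^{-1}\operatorname{sgn}(\beta_S)\le2\sigma^2+1.$$

For $k\notin S$, write $x_k=\Sigma_{kS}\Sigma_{SS}^{-1}x_S+\xi_k$, where $\xi_k$ is Gaussian and independent of $(x_S,\epsilon)$. Then
$$\mathbb P_jx_k\tilde\epsilon=c\ell_j(\Sigma u)_k+\mathbb P_j\xi_k\tilde\epsilon.$$
The last term is conditionally Gaussian. W.h.p. its absolute value is at most $C_3\sqrt{L/N_j}$, where $C_3$ depends only on $K,\kappa,\nu$. By (B2), $|\mathbb P_jx_k\tilde\epsilon|<c\ell_j$ once $c_*>C_3$. Thus $\tilde\beta$ satisfies the KKT conditions, with strict inequality off $S$. Since $\hat\Sigma$ is invertible, $\tilde\beta$ is the unique lasso solution. ∎

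### Proof of Theorem 1

The first assertions are Lemma 3. Together with Lemma 1(b) and (1), they give
$$T=Z+O_P(s_0L/\sqrt N),\qquad Z=\frac{\hat z(c)^\top\epsilon}{\sigma\|\hat z(c)\|_2}.$$
The weights depend only on $X$. By the Berry–Esseen theorem, the conditional law of $Z$ given $X$ is within $C\|\hat z(c)\|_\infty/\|\hat z(c)\|_2$ of $\mathcal N(0,1)$ in Kolmogorov distance. This is $O_P(\sqrt{L/N})$ by Lemmas 1(c) and 3, so $Z\Rightarrow\mathcal N(0,1)$.

If $s_rL^2=o(N)$, Lemma 4(i) gives $\|\hat z-z\|_2=o_P(\sqrt N)$. Then $\|\hat z\|_2^2/N$ and $\hat z^\top X_r/N$ both equal $\zeta+o_P(1)$. ∎

### Proof of Theorem 2

The construction exploits a leverage bias of the kind familiar from regression with many covariates (Cattaneo et al., 2019).

*The model.* Put $s=s_r$. Let $\xi$ be a random sign, and let $w'\sim\mathcal N(0,I_{s_0})$ and $w''\sim\mathcal N(0,I_{s-s_0})$, all independent. The covariates other than $x_r$ are
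$$w=\big(w',\sqrt{1+\xi/2}\;w''\big).$$
Let $U$ index the coordinates of $w'$, and let $\theta$ be the unit vector equal to $s_0^{-1/2}$ on $U$. Set
$$z=\xi\,\theta^\top w,\qquad x_r=s^{-1/2}\mathbf 1^\top w+z,\qquad y=\sum_{k\in U}w_k+\epsilon,\qquad\epsilon\sim\mathcal N(0,1).$$
Then $\mathbb Eww^\top=I$, $\mathbb Ezw=0$ and $\mathbb Ez^2=1$. So $\gamma=s^{-1/2}\mathbf 1$, and Assumption 1 holds with absolute constants $K,\kappa$ and with $\nu=2$. The key moment is
$$\mathbb E\{z\,(\theta^\top w)\,\|w\|_2^2\}=(s-s_0)/2.\tag{9}$$

*Step 1: bias of the projection.* Put $\delta_j=\hat\gamma_j(c)-\gamma$, $H_j=\mathbb P_jww^\top-I$, $g_j=\mathbb P_jzw$ and $\lambda_j=c\ell_j$. Since $N_j\ge N/2$, w.h.p. $\|H_j\|_{\rm op}\le C\sqrt{s/N}$ (Vershynin, 2018, Theorem 4.6.1). By Lemma 1(b), w.h.p. $\|\delta_j\|_2\le C\sqrt{sL/N}$ as well.

The KKT condition reads $\delta_j=g_j-\lambda_j\psi_j-H_j\delta_j$, where $\psi_j$ is a subgradient of $\|\cdot\|_1$ at $\hat\gamma_j(c)$. Substituting this identity into itself gives
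$$\theta^\top\delta_j=-\theta^\top H_jg_j+\theta^\top g_j+\lambda_j\theta^\top H_j\mathbf 1-\lambda_j\theta^\top\psi_j+\lambda_j\theta^\top H_j(\psi_j-\mathbf 1)+\theta^\top H_j^2\delta_j.$$
We bound the last five terms.

- The second and third are centered, with standard deviations at most $C\sqrt{L/N}$.
- The fourth is at most $C\sqrt{s_0L/N}$ in absolute value.
- If $\psi_{jk}\ne1$, then $|\delta_{jk}|\ge s^{-1/2}$. Hence $\|\psi_j-\mathbf 1\|_2\le2\sqrt s\|\delta_j\|_2$, and w.h.p. the fifth and sixth are at most $CL(s/N)^{3/2}$ in absolute value.

All these bounds are $o(s/N)$.

For the first term, write $\theta^\top H_jg_j=N_j^{-2}\sum_{i,i'\le N_j}a_i^\top d_{i'}$, with the centered vectors $a_i=(\theta^\top w_i)w_i-\theta$ and $d_i=z_iw_i$. By (9), its mean is $(s-s_0)/(2N_j)$. We have $\mathbb E(a_1^\top d_1)^2\le Cs^2$ and $\mathbb E(a_1^\top d_2)^2\le C\,\mathbb E\|d_2\|_2^2\le Cs$. So its variance is at most $C(s^2/N^3+s/N^2)=o(s^2/N^2)$.

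These estimates are uniform in $j$. Summing them with weights $n_j$ and applying Markov's inequality gives
$$-\sum_{j\ge2}n_j\theta^\top\delta_{j-1}=\sum_{j\ge2}\frac{n_j(s-s_0)}{2N_{j-1}}+o_P(s)\ge\frac s4-o_P(s).$$

*Step 2: imbalance of the weights.* For $j\ge2$, condition on the earlier batches. The sum $\sum_{i\in I_j}\check z_i\,\theta^\top w_i$ then has mean $-n_j\theta^\top\delta_{j-1}$. When $\|\delta_{j-1}\|_2\le1$, its conditional variance and the conditional mean of $\sum_{i\in I_j}\check z_i^2$ are both at most $Cn_j$. The centered sums are martingale differences, and their total is $O_P(\sqrt N)=o_P(s)$. Therefore
$$\sum_i\check z_i\,\theta^\top w_i\ge s/5\quad\text{w.h.p.},\qquad\|\check z\|_2=O_P(\sqrt N).\tag{10}$$

*Step 3: the outcome lasso.* Put $\lambda=c\ell_b$, and consider the lasso restricted to $U$. By the argument for Lemma 1(b), its error $\tilde h$ satisfies $\|\tilde h\|_1\le Cs_0\lambda=o(1)$ w.h.p. All its coefficients are thus positive.

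By Bernstein's inequality, the entries of $\mathbb P_bxx^\top-\Sigma$ are w.h.p. at most $C\sqrt{L/N}$ in absolute value. So for $k\notin U$, including $k=r$,
$$|\mathbb P_bx_k(\epsilon-x^\top\tilde h)|\le\lambda/2+\big(s^{-1/2}+C\sqrt{L/N}\big)\|\tilde h\|_1<\lambda.$$
The restricted fit therefore equals $\hat\beta$, and $h_U=\hat\Sigma_U^{-1}(X_U^\top\epsilon/N-\lambda\mathbf 1)$, where $\hat\Sigma_U=X_U^\top X_U/N$.

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_U$. Then w.h.p.
$$\check T=\frac{\check z^\top\Pi\epsilon}{\|\check z\|_2}+\lambda\,\frac{\check z^\top X_U(\hat\Sigma_U^{-1}-I)\mathbf 1}{\|\check z\|_2}+\lambda\sqrt{s_0}\,\frac{\sum_i\check z_i\,\theta^\top w_i}{\|\check z\|_2}.$$
The first term is $O_P(1)$, because $\check z$ depends only on $X$. The second is $O_P(\lambda s_0)=o_P(1)$, because $\|X_U\|_{\rm op}=O_P(\sqrt N)$ and $\|\hat\Sigma_U^{-1}-I\|_{\rm op}=O_P(\sqrt{s_0/N})$. The third tends to $+\infty$ by (10), since $\lambda\sqrt{s_0}\,s/\sqrt N\asymp N^{0.1}\sqrt L$. ∎

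### Proof of Theorem 3

In both cases, Lemma 4(i) shows that $\|\hat z\|_2$ and $\|\hat z(c_-)\|_2$ equal $\|z\|_2+o_P(\sqrt N)$. Parts (ii) and (iii) show that the numerator in (1) is $\hat z(c_-)^\top\epsilon+o_P(\sqrt N)$. Hence $T=Z+o_P(1)$, where $Z$ is the statistic in the proof of Theorem 1 with $c=c_-$. ∎

### Proof of Theorem 4

Put $A_j=\epsilon^{(j)\top}X^{(j)}u$ and $F_j=\epsilon^{(j)\top}X^{(j)}v$. By Lemma 5, w.h.p.
$$\hat z^\top\epsilon=\hat z(c_-)^\top\epsilon+\sum_j(\hat c_j-c_-)\,\ell_j\,\epsilon^{(j)\top}X^{(j)}\hat v_j.\tag{11}$$

*Step 1: replacing $\hat v_j$ by $v$.* The event $\{\|\hat v_j-v\|_{(j)}\le Cs_r\sqrt{L/N_j}\}$ belongs to $\mathcal G_j$ and depends only on the design. As in (8), the expectation of $|\epsilon^{(j)\top}X^{(j)}(\hat v_j-v)|$ on this event is at most $Cs_r\sqrt{Ln_j/N_j}$. Replacing $\hat v_j$ by $v$ in (11) therefore costs
$$O_P\Big(s_rL\sum_j\sqrt{n_j}/N_j\Big)=O_P(s_rL^2)=o_P(\sqrt N).$$

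*Step 2: identifying the selected multiplier.* We show that $\hat c_j$ can be replaced by
$$c_j^*=c_-+(c_+-c_-)1\{A_j<0\}.$$
Let $J=\{j\ge2:n_j\le N_{j-1}\}$. At most $1+\log_2N$ indices lie outside $J$, and $\ell_j\mathbb E|F_j|\le C\sqrt{s_rL}$ for every $j$. These indices cost $O_P(\sqrt{s_r}L^{3/2})=o_P(\sqrt N)$.

For $j\in J$ we have $N_{j-1}\ge N_j/2$. For real $c\in[c_-,c_+]$, put
$$\Delta(c)=\beta_{j-1}^\circ-c\ell_{j-1}\hat u_{j-1}-\beta,\qquad Q(c)=\|\epsilon^{(j)}-X^{(j)}\Delta(c)\|_2^2.$$
By Lemma 5, w.h.p. the rule (2) minimizes $Q$ over $\mathcal C$. Differentiating,
$$\frac{Q'(c)}{2\ell_{j-1}}=A_j+\epsilon^{(j)\top}X^{(j)}(\hat u_{j-1}-u)-\Delta(c)^\top X^{(j)\top}X^{(j)}\hat u_{j-1}.\tag{12}$$
Batch $j$ is independent of the earlier batches. Gaussian tail bounds therefore give, w.h.p.,
$$\|\epsilon^{(j)}\|_2^2\le Cn_jL,\qquad|F_j|\le C\sqrt{s_rL}\,\|\epsilon^{(j)}\|_2,\qquad\|X^{(j)}t\|_2^2\le Cn_jL\|t\|_2^2$$
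for $t\in\{\Delta(c_-),\Delta(c_+),\hat u_{j-1},\hat u_{j-1}-u\}$.

The right side of (12) is affine in $c$, so it suffices to bound it at the endpoints. By the Cauchy–Schwarz inequality and Lemma 5, its last two terms are together bounded in absolute value on $[c_-,c_+]$ by the nonrandom number
$$\omega_j=Cn_jL\,\|u\|_\Sigma\sqrt{s_0L/N_j}.$$
If $|A_j|>\omega_j$, then $Q$ is strictly monotone on $[c_-,c_+]$, and $\hat c_j=c_j^*$. So w.h.p. the cost of the replacement over $J$ is at most
$$C\sqrt{s_rL}\sum_{j\in J}\ell_j\|\epsilon^{(j)}\|_2\,1\{|A_j|\le\omega_j\}.\tag{13}$$
Given $\epsilon^{(j)}$, the variable $A_j$ is centered normal with standard deviation $\|\epsilon^{(j)}\|_2\|u\|_\Sigma$. Hence
$$\mathbb E\big[\|\epsilon^{(j)}\|_2\,1\{|A_j|\le\omega_j\}\big]\le\omega_j/\|u\|_\Sigma.$$
The expectation of (13) is thus at most
$$C\sqrt{s_0s_r}\,L^{5/2}\sum_jn_j/N_j\le C\sqrt{s_0s_r}\,L^{7/2}=o(\sqrt N).$$

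*Step 3: the accumulated bias.* The sum in (11) has been reduced to
$$M=(c_+-c_-)\sum_j\ell_jF_j1\{A_j<0\}.$$
Its summands are independent, so $\operatorname{Var}M\le C\sum_j\ell_j^2n_js_r\le Cs_rL^2=o(N)$.

Given $\epsilon^{(j)}$, the pair $(A_j,F_j)$ is centered bivariate normal with covariance $\|\epsilon^{(j)}\|_2^2\,u^\top\Sigma v$. Regressing $F_j$ on $A_j$ gives
$$\mathbb E\big[F_j1\{A_j<0\}\mid\epsilon^{(j)}\big]=-\frac{\|\epsilon^{(j)}\|_2\;u^\top\Sigma v}{\sqrt{2\pi}\,\|u\|_\Sigma}.$$
Since $\mathbb E\|\epsilon^{(j)}\|_2=\sigma\chi(n_j)$, we obtain $\mathbb EM=\sigma\sqrt{N\zeta}\,\mu_N$. Therefore
$$\hat z^\top\epsilon=\hat z(c_-)^\top\epsilon+\sigma\sqrt{N\zeta}\,\mu_N+o_P(\sqrt N).$$

*Step 4: normalization.* We have $|\rho|\le\|v\|_\Sigma/\sqrt\zeta\le C\sqrt{s_r}$, so $|\mu_N|\le CB_N\le C\sqrt{s_rL}$. Lemma 4(iii) gives
$$\hat z^\top Xh=O_P(s_0\sqrt{s_r}L^{3/2})=o_P(\sqrt N).$$
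By Lemma 4(i), both $\|\hat z\|_2$ and $\|\hat z(c_-)\|_2$ equal $\sqrt{N\zeta}\,\{1+O_P(\sqrt{s_r}L/\sqrt N)\}$. This relative error, multiplied by $1+|\mu_N|$, is $O_P(s_rL^{3/2}/\sqrt N)=o_P(1)$. Substituting in (1),
$$T=\frac{\hat z(c_-)^\top\epsilon}{\sigma\|\hat z(c_-)\|_2}+\mu_N+o_P(1).$$
The first term converges to $\mathcal N(0,1)$, by the proof of Theorem 1. The coverage formula follows because $\hat\sigma/\sigma\to1$ in probability and convergence to the continuous limit $\Phi$ is uniform. ∎
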